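# The Seed Budget Threshold of Voting-based Opinion Maximization Is $t/\varepsilon$ at Every Horizon $t\ge 2$, Assuming Small Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Ke, Khan and Lakshmanan asked how to choose seed users so that a target candidate does well in a vote held after $t$ steps of Friedkin–Johnsen opinion diffusion. Their rank-based scores are not submodular, and their guarantees for these scores depend on the instance. We determine the worst-case trade-off between extra seeds and lost votes for every $t\ge2$, with a conditional lower bound.

On a network with $n$ users and $m$ edges, our randomized algorithm selects at most $K$ seeds in $O(Km\log n/\eta^2)$ arithmetic operations. For every fixed set of $k$ seeds, the expected fraction of users who would think more highly of the target under that set is at most $(1+\eta)tk/K$. The algorithm uses neither the competitors' opinions nor the voting rule.

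Hence about $tk/\varepsilon$ seeds come within $\varepsilon n$ of the best $k$-seed plurality, $p$-approval and positional-$p$-approval scores. They also win whenever $k$ seeds win with margin $\varepsilon$, under Copeland or any other efficiently computable rule. Assuming the Small Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, the factor $t/\varepsilon$ is optimal for the plurality score, including its leading constant. If opinion differences up to $\delta$ are ignored, a sketch-based algorithm replaces $t$ by $\log_2(1+2/\delta)$.

## I. Introduction

Seed selection is well understood when the goal is a large *sum* of opinions, because the sum is submodular [1], [2]. An election asks something different: how many users place the target above its competitors? Saha et al. [1] formulated this question for the Friedkin–Johnsen (FJ) model, with the vote held at a finite time horizon $t$.

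They showed that the plurality and Copeland scores are not submodular. The ratio of their sandwich approximation depends on the instance and is assessed by experiment. Their sketches for these scores use a heuristically chosen sample size. This leaves open what an efficient algorithm can guarantee on every network.

A multiplicative guarantee with the same budget is too much to ask, since a slightly weaker seed set can lose almost every vote (§III-A). The natural question is therefore:

*How many seeds does an efficient campaign need in order to match the best $k$ seeds on all but an $\varepsilon$ fraction of the electorate?*

With unlimited computation, $2k/\varepsilon$ seeds suffice in expectation at every horizon, by a theorem on stable lotteries [4]. We show that, under standard hardness assumptions, the answer in polynomial time is $tk/\varepsilon$. The horizon is thus exactly the parameter that measures the computational difficulty of the problem.

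**Challenges and Our Contributions.** An opinion depends on exponentially many walks. An exponentially small change in it can decide a vote, and each competitor adds another threshold for each user. Our main bound depends on none of these quantities. Throughout, $t\ge2$ and $\eta\in(0,1]$.

- **Optimal trade-off (§IV).** With $K$ seeds, we match any fixed set of $k$ seeds on all but an expected $(1+\eta)tk/K$ fraction of the users (Theorem 2). This gives guarantees for all five scores of [1] and for winning with a margin (Corollary 2). For $K\approx tk/\varepsilon$ the running time is $O(ktm\log n/(\varepsilon\eta^2))$, against $O(ktmn)$ for the exact greedy algorithm of [1].

- **Matching hardness (§III-A).** Assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Under the Unique Games Conjecture, the coefficient $t$ cannot be lowered. Under the Small Set Expansion Hypothesis, the factor $t/\varepsilon$ is optimal for each $\varepsilon\in(0,1)$ separately. Both statements hold for plurality with one known competitor (Theorem 1).

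- **One set for every election (§IV-D).** With $64t$ in place of $(1+\eta)t$, a single set satisfies the bound against all seed sets at once. Its guarantee survives even if the competitors choose their seeds after seeing it (Theorem 3).

- **Sketches (§V).** If opinion differences up to $\delta$ are ignored, the coefficient $t$ can be replaced by $\log_2(1+2/\delta)$. The expected time is $O(m+Kt\log n)$ for fixed $\delta$ and $\eta$ (Theorem 4).

Earlier work, and the ideas we take from it, are discussed in §VI.

## II. Preliminaries

The network is a directed graph on a set $V$ of $n\ge2$ users with $m$ edges. Users without in-neighbors receive a self-loop, so $m\ge n$. Inputs are rational, and running times count arithmetic operations. The horizon is given in unary, and budgets are integers between $1$ and $n$.

### A. Opinion Diffusion Model

The target has influence weights $w_{uv}\ge0$ with $\sum_u w_{uv}=1$, stubbornness values $d_v\in[0,1]$, and initial opinions $b_v\in[0,1]$. A user in the seed set $S$ has opinion $1$ at all times. Every other user starts at $b_v^{(0)}[S]=b_v$ and follows

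$$b_v^{(j+1)}[S]=d_vb_v+(1-d_v)\sum_u w_{uv}\,b_u^{(j)}[S].$$

The DeGroot model is the case $d\equiv0$. We write $f_v(S)=b_v^{(t)}[S]$. As in [1], opinions about different candidates diffuse independently. So the opinion $b_{cv}$ of $v$ about a competitor $c$ at the horizon does not depend on $S$.

A *reverse walk* from $v$ is a random sequence $\omega=(\omega_0,\dots,\omega_\ell)$ with $\omega_0=v$. At a node $z$ it stops with probability $d_z$, and otherwise moves to $u$ with probability $w_{uz}$. It always stops after $t$ moves. Give it the weight $\mu_v(\omega)=\Pr[\omega]\,(1-b_{\omega_\ell})$. We also write $\omega$ for its set of nodes.

**Lemma 1** ([1, §V]). *For all $v$ and $S$,*

$$1-f_v(S)=\sum_{\omega:\ \omega\cap S=\emptyset}\mu_v(\omega).$$

*In particular, $f_v$ is non-decreasing and submodular.*

*Proof.* Both sides vanish if $v\in S$. Otherwise, as functions of the horizon, both start at $1-b_v$ and obey $z_v^{(j+1)}=d_v(1-b_v)+(1-d_v)\sum_uw_{uv}z_u^{(j)}$. ∎

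### B. Voting-based Scores

Call a score *separable* if $F(S)=\sum_v g_v(f_v(S))$ for non-decreasing functions $g_v:[0,1]\to[0,1]$. Four of the five scores in [1] are separable.

- The *cumulative* score has $g_v(z)=z$.
- The *positional-$p$-approval* score gives $v$ a weight in $[0,1]$ that is non-increasing in the target's rank $1+|\{c:b_{cv}\ge f_v(S)\}|$ and is zero beyond rank $p$.
- The *$p$-approval* score is the case of unit weights up to rank $p$.
- The *plurality* score is $1$-approval.

Let $\mathrm{OPT}_k=\max_{|O|\le k}F(O)$. The fifth score, *Copeland*, counts the competitors $c$ over which the target has a positive lead

$$\mathrm{lead}_c(S)=|\{v:f_v(S)>b_{cv}\}|-|\{v:f_v(S)<b_{cv}\}|.$$

**Definition 1.** Under a given voting rule, $O$ *wins with margin $\varepsilon$* if the target is the unique winner for every vector of target opinions that is below $(f_v(O))_v$ in at most $\varepsilon n$ coordinates.

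For plurality, it suffices that the target's score exceeds every other score by more than $2\varepsilon n$. For Copeland, it suffices that all leads exceed $2\varepsilon n$.

### C. Problem Formulation

We compare seed sets user by user. The *dissent* of $O$ against $S$ is

$$\mathrm{dis}(O,S)=|\{v:f_v(O)>f_v(S)\}|.$$

For every separable $F$ and every competitor $c$, the definitions give

$$F(S)\ge F(O)-\mathrm{dis}(O,S),\qquad \mathrm{lead}_c(S)\ge \mathrm{lead}_c(O)-2\,\mathrm{dis}(O,S).\tag{1}$$

**Problem 1.** Given the target's data, $t$ and $K$, sample a set $S$ with $|S|\le K$ such that

$$\mathbb E[\mathrm{dis}(O,S)]\le\lambda\,\frac{|O|}{K}\,n\quad\text{for every fixed }O\subseteq V,$$

with $\lambda$ as small as possible.

In the language of committee selection [3], [4], we seek a *$\lambda$-stable lottery*. If $K\le\lambda$, the empty set is a solution.

## III. Basic Results & Solution Framework

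We first prove the lower bound (§III-A), and then describe the framework shared by our algorithms (§III-B).

### A. Hardness

The Small Set Expansion Hypothesis (SSEH) [5] states that for every $\zeta>0$ there is $\alpha>0$ for which the following is NP-hard. Given a regular graph, distinguish whether some set containing an $\alpha$ fraction of the vertices has edge expansion at most $\zeta$, or all such sets have expansion at least $1-\zeta$. SSEH implies the Unique Games Conjecture (UGC) [5].

**Theorem 1.** *Assume SSEH. Fix $t\ge2$, $\varepsilon\in(0,1]$ and $\gamma>0$. Given a two-candidate DeGroot instance with horizon $t$, and integers $k$ and $K\ge(1-\gamma)tk/\varepsilon$, it is NP-hard to distinguish the following cases.*

- *Yes: some set of at most $k$ seeds has plurality score at least $(\varepsilon-\gamma)n$.*
- *No: every set of at most $K$ seeds has plurality score at most $\gamma n$.*

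*In these instances no seed set leaves a user tied. For $\varepsilon=1$, UGC suffices.*

We combine two published results.

**Fact A** (Manurangsi [6, Lemma 9]). *Assume SSEH and fix $\xi>0$. Given a bipartite graph with $s$ vertices on each side, it is NP-hard to distinguish whether it has a biclique with $(1/2-\xi)s$ vertices per side, or has none with $\xi s$ vertices per side.*

**Fact B** (Svensson [7, Theorem 1.1]). *Assume UGC and fix $t\ge2$ and $\zeta>0$. Given a directed acyclic graph $\Gamma$ on $\nu$ vertices, it is NP-hard to distinguish whether at most $(1/t+\zeta)\nu$ vertices can meet all paths with $t$ vertices, or at least $(1-\zeta)\nu$ vertices are needed.*

We first move the density $1/2$ in Fact A to an arbitrary value.

**Lemma 2.** *Assume SSEH and fix $\varepsilon\in(0,1)$ and $\zeta>0$. Given a family $\mathcal E$ of subsets of a set $Y$, with repetitions allowed, it is NP-hard to distinguish the following cases.*

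- *Yes: some $B\subseteq Y$ with $|B|\le(\varepsilon+\zeta)|Y|$ contains at least $(\varepsilon-\zeta)|\mathcal E|$ members.*
- *No: every $B\subseteq Y$ with $|B|\le(1-\zeta)|Y|$ contains at most $\zeta|\mathcal E|$ members.*

*Proof.* Choose integers $j\ge1$ and $0<a<2^j$ with $|a/2^j-\varepsilon|\le\zeta/2$. Apply Fact A with $\xi=\zeta/(2j)$, and call the sides $U_1,U_2$. We may assume that they are large.

Say that $x\in U_1^j$ and $y\in U_2^j$ *clash* if $x_i$ and $y_i$ are non-adjacent for every $i$. Let $Y=U_2^j$. For each $x\in U_1^j$, put into $\mathcal E$ the set $E_x$ of all $y$ that clash with $x$.

*Yes case.* Take a biclique $C_1\times C_2$ whose sides have density within $\xi$ of $1/2$. For $z\in\{0,1\}^j$, let $\chi(z)=1$ if the integer with binary digits $z$ is at least $2^j-a$, and $\chi(z)=0$ otherwise. This function is monotone and has mean $a/2^j$. Put

$$X=\{x:\chi((\mathbf 1[x_i\in C_1])_i)=1\},\qquad B=\{y:\chi((\mathbf 1[y_i\notin C_2])_i)=1\}.$$

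Coupling each coordinate with a fair bit shows that both densities are within $j\xi$ of $a/2^j$, hence within $\zeta$ of $\varepsilon$. If $x$ and $y$ clash, then $x_i\in C_1$ forces $y_i\notin C_2$. So $E_x\subseteq B$ for all $x\in X$.

*No case.* We claim that any subsets of $U_1^j$ and $U_2^j$ of density at least $j\xi$ contain a clashing pair. For $j=1$ this is the promise of Fact A. For $j>1$, in each set at least a $\xi$ fraction of the first coordinates have a fiber of density at least $(j-1)\xi$. Choose a non-adjacent pair of such first coordinates, and apply induction to their fibers.

There is no clash between $\{x:E_x\subseteq B\}$ and $Y\setminus B$. The second set has density at least $\zeta\ge j\xi$, so the first has density below $j\xi\le\zeta$. ∎

*Proof of Theorem 1.* Take $\zeta\le\gamma/3$ sufficiently small. Apply the reductions of Lemma 2 and Fact B to the same SAT formula. This gives $(\mathcal E,Y)$ and $\Gamma$, which are both Yes instances or both No instances. We may assume that $\nu$ is large. For $\varepsilon=1$, take instead $|Y|=1$ and $\mathcal E=\{Y\}$. This family has both properties in Lemma 2, so only UGC is needed.

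Let $g=|Y|\nu$ and $M=\lceil(g+1)/\zeta\rceil$. Each of the following users gives equal weight to the users it listens to.

- An *anchor* listens only to itself.
- For each $y\in Y$ there is a copy $\Gamma_y$ of $\Gamma$. Each of its nodes listens to the anchor and to its successors in $\Gamma_y$.
- For each $E\in\mathcal E$ there are $M$ *electors*. Each listens to the anchor and to all nodes of all $\Gamma_y$ with $y\in E$.

The number of non-electors is $g+1\le\zeta n$. The initial opinion about the target is $1$ at the anchor and $0$ elsewhere. The opinion about the competitor starts at $1-n^{-t}/2$ for everyone, and so stays there.

Every possible walk has probability at least $n^{-t}$. By Lemma 1, $f_v(S)$ is either $1$ or at most $1-n^{-t}$. Thus there are no ties, and $v$ votes for the target exactly when $f_v(S)=1$.

Call $\Gamma_y$ *cut* if $S$ meets all its paths with $t$ vertices. A walk from an elector of $E$ has positive weight exactly when $\omega_1,\dots,\omega_t$ is such a path in some $\Gamma_y$ with $y\in E$. Hence an unseeded elector of $E$ votes for the target exactly when $\Gamma_y$ is cut for every $y\in E$.

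Set

$$k=\lfloor(\varepsilon+\zeta)(1/t+\zeta)g\rfloor,\qquad K=\lfloor(1-\zeta)^2g\rfloor .$$

For small $\zeta$ and large $\nu$ we have $K\ge(1-\gamma)tk/\varepsilon$.

**(1)** In the Yes case, at most $k$ seeds cut all $\Gamma_y$ with $y\in B$. They earn at least $(\varepsilon-\zeta)(1-\zeta)n\ge(\varepsilon-\gamma)n$ votes.

**(2)** In the No case, each cut copy contains at least $(1-\zeta)\nu$ seeds. So $K$ seeds cut at most $(1-\zeta)|Y|$ copies, and at most $\zeta n$ unseeded electors vote for the target. There are at most $K\le\zeta n$ seeded electors and at most $\zeta n$ non-electors. The score is at most $3\zeta n\le\gamma n$. ∎

**Corollary 1.** *Assume SSEH and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, and fix $t\ge2$. Even with two candidates, no randomized polynomial-time algorithm does either of the following.*

1. *For some fixed $\varepsilon\in(0,1)$ and $\beta<t/\varepsilon$, it finds at most $\beta k$ seeds with plurality score at least $\mathrm{OPT}_k-\varepsilon n$, in expectation or with constant probability.*
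2. *For some fixed $\varepsilon\in(0,1/2)$ and $\beta<t/(2\varepsilon)$, it finds at most $\beta k$ winning seeds with constant probability whenever $k$ seeds win with margin $\varepsilon$, under plurality or Copeland.*

*With UGC in place of SSEH, no such algorithm solves Problem 1 for a fixed $\lambda<t$.*

*Proof.* **(1)** Use Theorem 1 with $\varepsilon+3\gamma$ in place of $\varepsilon$, where $\gamma$ is so small that $K\ge\beta k$. In the Yes case, $\mathrm{OPT}_k-\varepsilon n\ge2\gamma n$. The algorithm then exceeds $\gamma n$ votes with constant probability, which is impossible in the No case.

**(2)** Use Theorem 1 with $2\varepsilon+4\gamma$ in place of $\varepsilon$, again with $K\ge\beta k$. Add $\lfloor(1-2\gamma)n\rfloor$ isolated supporters of the target, so that there are $n'\le2n$ users. In the No case the lead is at most $0$. In the Yes case it is at least $(4\varepsilon+4\gamma)n-1>2\varepsilon n'$. The two rules have the same winner when there are two candidates.

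For the last statement, use Theorem 1 with $\varepsilon=1$. By (1), the expected score in the Yes case is at least $\bigl(1-\gamma-\frac{\lambda}{(1-\gamma)t}\bigr)n$, which exceeds $2\gamma n$ for small $\gamma$. ∎

### B. Solution Overview

Given a tentative seed set $S$, a user assigns a *price* in $[0,1]$ to every potential seed. We design the prices so that any set which would raise her opinion above $f_v(S)$ costs at least $1$. It then suffices to make the average price of each single node small. This replaces exponentially many comparisons by $n$ constraints, which we handle by multiplicative weights [8].

**Algorithm 1: Price-based Seed Selection**

1. Set $y_u=1$ for all $u$, and $T=\lceil4K\ln n/(\lambda\eta^2)\rceil$.
2. For $i=1,\dots,T$:
   - Let $\pi^i=y/\|y\|_1$, and use it to sample a set $S_i$ of at most $K$ seeds.
   - Independently choose a uniformly random user $v_i$, and compute her prices $a^i\in[0,1]^V$.
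   - Set $y_u\leftarrow y_u(1+\eta a^i_u)$ for all $u$.
3. Return $S_i$ for a uniformly random $i\in\{1,\dots,T\}$.

The sampling and pricing steps are specified in §IV and §V. Write $\bar a_u=\frac1T\sum_ia_u^i$.

**Lemma 3.** *If $\mathbb E\langle\pi^i,a^i\rangle\le\lambda/K$ in every round, then $\mathbb E[\max_u\bar a_u]\le(1+\eta)\lambda/K$.*

*Proof.* Round $i$ multiplies $\|y\|_1$ by $1+\eta\langle\pi^i,a^i\rangle$. Also $\ln(1+\eta a)\ge a\ln(1+\eta)$ for $a\in[0,1]$. So the final weights satisfy, for every $u$,

$$T\bar a_u\ln(1+\eta)\le\ln y_u\le\ln\|y\|_1\le\ln n+\eta\sum_i\langle\pi^i,a^i\rangle .$$

Take the maximum over $u$ and then the expectation. Since $\eta/\ln(1+\eta)\le1+\eta/2$,

$$\mathbb E[\max_u\bar a_u]\le\Bigl(1+\frac\eta2\Bigr)\Bigl(1+\frac\eta4\Bigr)\frac\lambda K\le(1+\eta)\frac\lambda K.\qquad∎$$

## IV. Random Walk-based Prices

### A. Random Walk Interpretation

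Fix a user $v$ and a set $A$ of seeds that are taken for certain. For $u\ne v$, let $e_u(\omega)$ count the *entries* of a walk into $u$, that is, the indices $j\ge1$ with $\omega_j=u\ne\omega_{j-1}$. Define

$$h_u=\sum_{\omega:\ \omega\cap A=\emptyset}\mu_v(\omega)\,e_u(\omega),\qquad R(X)=f_v(X\cup A)-f_v(A).$$

By Lemma 1, $R(X)$ is the total weight of the walks that avoid $A$ and meet $X$. Note that $h_u=0$ for $u\in A$.

Let $\varphi(h,R)=\min\{1,h/R\}$, with the conventions $\varphi(0,0)=0$ and $\varphi(h,0)=1$ for $h>0$.

**Definition 2** (Prices). Let $S\supseteq A$. If $v\in S$, all prices are $0$. Otherwise $a_v=1$, and $a_u=\varphi(h_u,R(S))$ for $u\ne v$.

**Lemma 4.** *If $f_v(O)>f_v(S)$, then $\sum_{u\in O}a_u\ge1$.*

*Proof.* Since $f_v(S)<1$, we have $v\notin S$. If $v\in O$, we are done. Otherwise every walk from $v$ that meets $O$ enters a node of $O$, so

$$R(S)<R(O)\le\sum_{u\in O}h_u .$$

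If $R(S)=0$, some $u\in O$ has $h_u>0$ and hence price $1$. If $R(S)>0$ and no node of $O$ has price $1$, then $\sum_{u\in O}a_u=\sum_{u\in O}h_u/R(S)>1$. ∎

### B. The Algorithmic Workflow

We sample seeds by Srinivasan's dependent rounding, processing the coordinates in a fixed linear order.

**Fact C** ([9], [10]). *Given $x\in[0,1]^V$ with $\sum_ux_u\le K$, one can sample $S$ in $O(n)$ operations so that $|S|\le K$, $\Pr[u\in S]=x_u$, and the indicators $\mathbf 1[u\in S]$ are negatively associated.*

A non-integer sum is handled by adding one dummy coordinate. We use only one consequence of negative association. If $\psi$ is a non-increasing function of $S\setminus\{u\}$, then

$$x_u\,\mathbb E[\psi]\le\mathbb E\bigl[\mathbf 1[u\in S]\,\psi\bigr].\tag{2}$$

In a round of Algorithm 1 with distribution $\pi$, put

$$x_u=\min\{1,K\pi_u\},\qquad A=\{u:x_u=1\}.$$

Sample $S$ by Fact C, and use the prices of Definition 2.

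**Time Complexity.** The walks need not be enumerated. We obtain $R(S)$ by running the dynamics with seed sets $S$ and $A$. Let $P_{zu}=(1-d_z)w_{uz}$ if $z,u\notin A$, and $P_{zu}=0$ otherwise. Splitting each walk at an entry into $u$ gives

$$h_u=\sum_{j=1}^t\ \sum_{z\ne u}(P^{j-1})_{vz}\,P_{zu}\,\bigl(1-b_u^{(t-j)}[A]\bigr).$$

Only row $v$ of each power of $P$ is needed. So all prices are found in $O(tm)$ operations. They have polynomial bit length, and so do the weights $y$.

### C. Accuracy Guarantees

The next lemma is the central estimate. It shows that the sampled seeds pay for the prices, and that each walk they meet is charged at most $t$ times.

**Lemma 5.** *Let $t\ge2$. For every distribution $\pi$ and every user $v$, we have $\mathbb E\langle\pi,a\rangle\le t/K$.*

*Proof.* If $v\in A$, all prices vanish, so assume $v\notin A$. Nodes of $A$ have price $0$, and $K\pi_u=x_u$ outside $A$. We must therefore show that $\sum_ux_u\mathbb E[a_u]\le t$.

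Let $H=\{u\ne v:h_u>0\}$. This set is not random, and all nodes outside $H\cup\{v\}$ have price $0$. For $u\in H$, put

$$\psi_u=\mathbf 1[v\notin S]\;\varphi\bigl(h_u,R(S\setminus\{u\})\bigr).$$

This is a non-increasing function of $S\setminus\{u\}$, and $a_u\le\psi_u$. By (2),

$$\sum_{u\ne v}x_u\,\mathbb E[a_u]\le\mathbb E\Bigl[\sum_{u\in S\cap H}\psi_u\Bigr].\tag{3}$$

The inner sum is zero if $v\in S$ or $S\cap H=\emptyset$. Fix any other outcome $S$. Then $R(S)>0$. For $u\in S\cap H$, let

$$\Delta_u=R(S)-R(S\setminus\{u\}).$$

This is the weight of the walks that avoid $A$ and whose only node in $S$ is $u$. We have

$$\psi_u=\varphi\bigl(h_u,R(S)-\Delta_u\bigr)\le\frac{h_u+\Delta_u}{R(S)}.\tag{4}$$

Indeed, if $h_u\ge R(S)-\Delta_u$, the right side is at least $1$. Otherwise, adding $\Delta_u$ to the numerator and denominator of a fraction below $1$ cannot decrease it.

Now sum the numerators walk by walk:

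$$\sum_{u\in S\cap H}(h_u+\Delta_u)\le\sum_{\omega:\ \omega\cap A=\emptyset}\mu_v(\omega)\Bigl(\sum_{u\in S}e_u(\omega)+\mathbf 1\bigl[|\omega\cap S|=1\bigr]\Bigr).$$

There are three cases for the term in parentheses.

- If $\omega$ misses $S$, it is $0$.
- If $\omega$ contains at least two nodes of $S$, it is at most the number of moves, hence at most $t$.
- If $\omega$ contains exactly one node $u$ of $S$, no two entries into $u$ are consecutive. So it is at most $\lceil t/2\rceil+1$, which is at most $t$ for $t\ge2$.

The sum is therefore at most $tR(S)$. By (4), the inner sum in (3) is at most $t\,\mathbf 1[v\notin S]$. Adding the price of $v$ itself gives

$$\sum_ux_u\,\mathbb E[a_u]\le t(1-x_v)+x_v\le t.\qquad∎$$

**Theorem 2.** *Let $t\ge2$ and $\eta\in(0,1]$. For every FJ instance and budget $K$, one can sample, in $O(Km\log n/\eta^2)$ operations, a set $S$ with $|S|\le K$ such that for every fixed $O\subseteq V$,*

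$$\mathbb E[\mathrm{dis}(O,S)]\le(1+\eta)\,t\,\frac{|O|}{K}\,n.$$

*In particular, $\mathbb E[F(S)]\ge\mathrm{OPT}_k-(1+\eta)tkn/K$ for every $k$ and every separable score $F$.*

*Proof.* If $K\le t$, return the empty set. Otherwise run Algorithm 1 with $\lambda=t$. It makes $O(K\log n/(t\eta^2))$ rounds of $O(tm)$ operations each. The user $v_i$ is uniform and independent of $S_i$, so

$$\frac{\mathbb E[\mathrm{dis}(O,S)]}{n}=\frac1T\sum_i\Pr\bigl[f_{v_i}(O)>f_{v_i}(S_i)\bigr]\le\sum_{u\in O}\mathbb E[\bar a_u]\le(1+\eta)\frac{t|O|}{K}.$$

The first inequality is Lemma 4. The second follows from Lemmas 3 and 5. The claim about scores follows from (1). ∎

**Corollary 2.** *Let $t\ge2$, $\gamma\in(0,1)$ and $K\ge(1+\eta)^2tk/\varepsilon$. Run the algorithm of Theorem 2 independently $\lceil\ln(1/\gamma)/\ln(1+\eta)\rceil$ times. For any number of competitors, each of the following holds with probability at least $1-\gamma$.*

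1. *For a given separable score, some output has score at least $\mathrm{OPT}_k-\varepsilon n$.*
2. *Some output has Copeland score at least $\max_{|O|\le k}|\{c:\mathrm{lead}_c(O)>2\varepsilon n\}|$.*
3. *If some set of at most $k$ seeds wins with margin $\varepsilon$ under a given rule, then some output wins.*

*Proof.* In each case fix a set $O$ that attains the benchmark. By Markov's inequality, one run has $\mathrm{dis}(O,S)>\varepsilon n$ with probability at most $1/(1+\eta)$. So with probability at least $1-\gamma$, some output has dissent at most $\varepsilon n$. Apply (1) or Definition 1. ∎

The right output is found by evaluating the score or the rule on each one. Under the assumptions of Corollary 1, the factor $t/\varepsilon$ is thus exactly the threshold for the plurality score. For winning with a margin $\varepsilon<1/2$, it is optimal within a factor of $2$.

### D. One Seed Set for Every Election

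Theorem 2 fixes $O$ before $S$ is drawn. If the competitors react to $S$, the best comparison set may depend on $S$. We handle this with the iterated rounding of Jiang, Munagala and Wang [4], which our prices make efficient.

**Theorem 3.** *Let $t\ge2$. In expected polynomial time one can find a set $S$ with $|S|\le K$ such that $\mathrm{dis}(O,S)\le64\,t|O|n/K$ for all $O\subseteq V$ simultaneously.*

*Proof.* We first describe one phase, for a nonempty set $U$ of users and a budget $K'\ge1$.

Run Algorithm 1 with budget $K'$, $\lambda=t$ and $\eta=1/2$, but let $a^i$ be the average of the price vectors of all users in $U$. Lemmas 3 and 5 give $\mathbb E[\max_u\bar a_u]\le3t/(2K')$. So $\max_u\bar a_u\le2t/K'$ with probability at least $1/4$. We check this condition and repeat until it holds. By Lemma 4, every $O$ then satisfies

$$\frac1T\sum_i|\{v\in U:f_v(O)>f_v(S_i)\}|\le\frac{2t|O||U|}{K'}.\tag{5}$$

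Call an index $i$ *good* for $v$ if $f_v(S_j)\le f_v(S_i)$ for at least $T/4$ indices $j$. Fewer than $T/4$ indices are not good for $v$, as one sees by considering such an index with the largest $f_v(S_i)$. Hence some index $i$ is good for at least three quarters of $U$.

Select this $S_i$ and *retire* the users for whom $i$ is good. If a retired user has $f_v(O)>f_v(S_i)$, she contributes at least $1/4$ to the left side of (5). So there are at most $8t|O||U|/K'$ such users.

Let $J=\lfloor\log_2K\rfloor$. For $j=1,\dots,J$, run a phase on the unretired users, if any remain, with $K'=\lfloor K/2^j\rfloor\ge K/2^{j+1}$. Let $S$ be the union of the selected sets, so $|S|\le K$.

Phase $j$ starts with at most $n/4^{j-1}$ users, and at most $n/4^J\le2^{1-J}n/K$ users are never retired. Since each $f_v$ is non-decreasing, every nonempty $O$ satisfies

$$\mathrm{dis}(O,S)\le\frac{64\,t|O|n}{K}\sum_{j=1}^J2^{-j}+2^{1-J}\frac nK\le\frac{64\,t|O|n}{K}.$$

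The empty set has dissent $0$. ∎

## V. Sketch-based Estimation

Theorem 2 respects arbitrarily small opinion differences, and the instances of Theorem 1 exploit such differences. We now allow a tolerance $\delta\in(0,1]$ and study

$$\mathrm{dis}_\delta(O,S)=|\{v:f_v(O)>f_v(S)+\delta\}|.$$

### A. The Algorithmic Workflow

Run Algorithm 1 with $\lambda=\log_2(1+2/\delta)$ and with $\eta/3$ in place of $\eta$. A round with distribution $\pi$ and user $v$ proceeds as follows.

1. Draw $u_1,\dots,u_K$ independently from $\pi$. Put $A_j=\{u_1,\dots,u_j\}$ and $S=A_K$.
2. Independently generate $\theta=\lceil8\ln(3/\eta)/\delta^2\rceil$ reverse walks from $v$. For a set $X$, give a walk the value $1$ if it meets $X$, and the initial opinion of its last node otherwise. Let $\hat f(X)$ be the average value.
3. Choose $J$ uniformly from $\{1,\dots,K\}$ and set

$$a_u=\min\left\{1,\ \frac{\hat f(A_{J-1}\cup\{u\})-\hat f(A_{J-1})}{\hat f(S)+\delta/2-\hat f(A_{J-1})}\right\}.$$

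The function $\hat f$ is the estimator of [1]. It is non-decreasing and submodular, takes values in $[0,1]$, and is unbiased for $f_v$ by Lemma 1.

**Time Complexity.** After $O(m)$ preprocessing, each step of a walk takes constant time. The walks visit a set $U$ of at most $\theta(t+1)$ nodes. Prices vanish outside $U$ and depend on the draws only through $A_{J-1}\cap U$ and $S\cap U$.

We therefore generate the walks and $J$ first. We then sample only how often each node of $U$ occurs among the first $J-1$ draws and among the remaining draws. This needs $O(|U|)$ binomial variates, each generated in constant expected time [11]. We maintain $\|y\|_1$ incrementally, so a round takes $O(\theta t)$ expected operations. The output round is chosen in advance, and only its set $S$ is drawn in full.

### B. Accuracy Guarantee

**Lemma 6.** *For every $\pi$ and every outcome of the walks, $\mathbb E\langle\pi,a\rangle\le\log_2(1+2/\delta)/K$.*

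*Proof.* Write

$$\Delta_j=\hat f(A_j)-\hat f(A_{j-1}),\qquad R_j=\hat f(S)+\delta/2-\hat f(A_j),\qquad S^{-j}=\{u_i:i\ne j\}.$$

Condition on $J=j$. Replacing $S$ by $S^{-j}$ in the denominator of $a_u$ keeps the denominator positive and cannot decrease the price. The modified prices do not depend on $u_j$. Since $u_j$ has law $\pi$, their $\pi$-average has the same expectation as the modified price of $u_j$.

Submodularity gives $\hat f(S^{-j})\ge\hat f(S)-\Delta_j$, so the modified denominator is at least $R_j$. The modified price of $u_j$ is thus at most

$$\min\Bigl\{1,\frac{\Delta_j}{R_j}\Bigr\}\le\log_2\Bigl(1+\frac{\Delta_j}{R_j}\Bigr)=\log_2\frac{R_{j-1}}{R_j}.$$

Now average over $j$. The sum telescopes, with $R_0\le1+\delta/2$ and $R_K=\delta/2$. ∎

**Theorem 4.** *Let $\delta,\eta\in(0,1]$. In $O\bigl(m+Kt\,\delta^{-2}\eta^{-2}\log n\,\log(3/\eta)\bigr)$ expected operations, one can sample a set $S$ with $|S|\le K$ such that for every fixed $O\subseteq V$,*

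$$\mathbb E[\mathrm{dis}_\delta(O,S)]\le(1+\eta)\log_2\Bigl(1+\frac2\delta\Bigr)\frac{|O|}{K}\,n.$$

*Proof.* If $K\le\lambda$, return the empty set. Otherwise the running time follows from §V-A.

Consider a round in which $f_v(O)>f_v(S)+\delta$. Given $v$ and $S$, the difference $\hat f(O)-\hat f(S)$ is an average of $\theta$ independent variables in $[-1,1]$ with mean above $\delta$. By Hoeffding's inequality, it is at least $\delta/2$ except with probability $e^{-\theta\delta^2/8}\le\eta/3$. In that case, submodularity gives

$$\sum_{u\in O}\bigl(\hat f(A_{J-1}\cup\{u\})-\hat f(A_{J-1})\bigr)\ge\hat f(O)-\hat f(A_{J-1})\ge\hat f(S)+\frac\delta2-\hat f(A_{J-1}),$$

so $\sum_{u\in O}a_u\ge1$. Averaging over the rounds and applying Lemmas 3 and 6,

$$\Bigl(1-\frac\eta3\Bigr)\frac{\mathbb E[\mathrm{dis}_\delta(O,S)]}{n}\le\sum_{u\in O}\mathbb E[\bar a_u]\le\Bigl(1+\frac\eta3\Bigr)\frac{\lambda|O|}{K}.$$

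Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

**Remark.** Let $Z$ count the users who, under $O$, have some competitor's opinion in $[f_v(O)-\delta,f_v(O)]$. Any other user can rank the target lower under $S$ only if she is counted by $\mathrm{dis}_\delta(O,S)$. So for the rank-based scores and the leads, (1) holds with $\mathrm{dis}_\delta(O,S)+Z$ in place of $\mathrm{dis}(O,S)$.

## VI. Related Works

**Opinion Manipulation.** The model, the scores and the reverse walks are those of Saha et al. [1], who build on the equilibrium problem of Gionis, Terzi and Tsaparas [2]. Hunter and Zaman [12] apply greedy placement of stubborn agents to several objectives, including a threshold count. Ristache, Spaeh and Tsourakakis [13] shift the equilibrium median by changing stubbornness values. They prove inapproximability and give heuristics for general networks. Haddadan, Xin and Gao [14] approximate rank improvement when the influencers are fixed and choose which rankings to announce. Wilder and Vorobeychik [15] study election control under cascade diffusion. To our knowledge, no earlier work determines the budget–vote trade-off for the problem of [1].

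**Stable Committees.** Cheng, Jiang, Munagala and Wang [3] introduced stable lotteries. They also use multiplicative weights, but with one expert per deviating committee, so their running time is exponential in its size. Jiang, Munagala and Wang [4] proved that 2-stable lotteries and 32-stable committees exist for all monotone preferences. The rounding in Theorem 3 is theirs. Corollary 1 shows, under its assumptions, that no horizon-independent constant is attainable efficiently for FJ opinions.

For approval preferences, Gao, Sun and Vondrák [16] compute approximately stable committees using Lindahl prices and negatively dependent sampling. Munagala, Shen, Wang and Wang [17] handle submodular utilities, but relax the utilities by a constant factor. Such a relaxation does not preserve rankings.

**Covering with Many Constraints.** Lemma 4 is a form of Wolsey's submodular cover inequality [18] and of the knapsack-cover inequalities [19]. Taking the large coordinates and sampling the rest is a standard way to round these; see [20] and the work cited there. A $1/\varepsilon$ trade-off for partial multi-cover with known requirements appears in [21]. Our new ingredients are prices set at the level that the random sample actually reaches, which removes the need to know any thresholds, and the charging argument of Lemma 5, which gives the exact constant. Our lower bound is a composition of the theorems of Manurangsi [6] and Svensson [7].

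## VII. Conclusions

At every horizon $t\ge2$, an efficient campaign can match the best $k$ seeds on all but an $\varepsilon$ fraction of the users with essentially $tk/\varepsilon$ seeds. In expectation, it can do so without knowing its competitors or the voting rule. Assuming SSEH and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, that knowledge would not improve the worst-case factor even for two-candidate plurality.

Some gaps remain. For $t=1$, the proof of Lemma 5 gives the coefficient $2$, which we do not claim is optimal. We have not determined the best constant in Theorem 3, closed the factor of $2$ for winning with a margin, or shown that the logarithm in Theorem 4 is necessary. We have also not tested the algorithms experimentally.
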